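# Connectivity-Preserving Formation Control from Every Safe Configuration with Prescribed Inter-Event Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triggered controller is given that steers agents to a feasible formation while every edge of a fixed, connected, undirected graph stays within the sensing radius $\Delta$. The agents measure relative positions at their own triggering times and exchange no messages. These times may be asynchronous and are arbitrary, provided that they do not accumulate and are at most $T$ apart. Any $T>0$ can be prescribed by choosing the gain accordingly.

For single integrators that share a clock and know the graph diameter $D$, it suffices that the initial and the desired edges are within range, which is also necessary. The formation error is then at most $4\Delta\exp(-t/(1280TD^2))$, for any number of agents and in any dimension. If the desired edges are strictly within range, exponential convergence needs neither the clock nor the diameter. If a positive lower bound on their margin is also known, the same exponent is obtained with a larger prefactor.

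The results extend to double integrators with piecewise constant inputs and arbitrary initial velocities, when the initial edges are strictly within range. There, the first inter-event time cannot be prescribed.

## 1. Introduction

Distributed formation control relies on each agent observing a few neighbors. For mobile robots this information is limited in two ways. A neighbor is visible only within a finite radius, and measurements and input updates occur only at discrete times. The two limitations interact, because an agent that acts on an old measurement can leave its neighbor's range before it looks again.

The first limitation is usually handled by potentials that blow up before a link breaks, as in Ji and Egerstedt (2007). Recent designs use prescribed performance (Huang et al., 2024) or recentered barrier functions (Şekercioğlu et al., 2026). These two also avoid collisions, which we do not consider. All three use continuous measurements.

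The second limitation is the subject of event-triggered control, surveyed by Nowzari et al. (2019). For consensus without a range constraint, the minimum inter-event time can be designed (Berneburg and Nowzari, 2021). Both limitations are treated by Yu and Antsaklis (2012), Fan and Hu (2015), and Yi, Wei, Dimarogonas and Johansson (2016).

The last of these papers is our starting point. For desired displacements with $\|d_{ij}\|<\Delta$, it proves exponential convergence, connectivity preservation and absence of Zeno behavior when every edge satisfies
$$\|x_i(0)-x_j(0)-d_{ij}\|<\Delta-\|d_{ij}\|.\tag{1}$$
Thus a formation that uses most of the range must be almost established at the start. The proved lower bound on the inter-event times tends to zero as (1) approaches equality. The agents need a common clock and a lower bound on the algebraic connectivity $\lambda_2$, which also limits the rate. They must broadcast and listen, and double integrators need continuous velocity feedback. Self-triggered versions of this design, which avoid the listening, are given by Yi (2017).

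We improve their theorems as follows.

- For single integrators, (1) is replaced by the necessary condition $\|x_i(0)-x_j(0)\|\le\Delta$. The inputs are bounded, nothing is transmitted, and the inter-event times can be prescribed independently of the graph and the initial state.
- With a common clock and an upper bound on the diameter, $\|d_{ij}\|=\Delta$ is allowed too, so our conditions are necessary and sufficient. The error bound does not depend on the number of agents.
- If $\|d_{ij}\|<\Delta$, the controller can be time invariant and use no global information about the graph. Given a positive lower bound on $\Delta-\|d_{ij}\|$, it still attains an exponent of order $1/(TD^2)$.
- Double integrators that start strictly within range need neither continuous feedback nor relative velocities.

The controller moves each agent toward the center of a smallest enclosing ball. This idea comes from the rendezvous algorithm of Ando et al. (1999); see Martínez et al. (2007) for time complexity. Asynchronous rendezvous with preserved links was achieved by Lin et al. (2007) and by Kirkpatrick et al. (2021), who also scale the motion down as the asynchrony grows. These results concern the case $d_{ij}=0$, where approaching the goal shortens links. For scalar consensus with instantaneous midrange updates, Amir et al. (2025) proved convergence in order $D^2$ rounds.

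Several other ingredients are borrowed. Contracting before spreading out appears in Ji and Egerstedt (2007). Our local minimization resembles the one behind optimal Lipschitz extensions (Sheffield and Smart, 2012). The proofs use the $1/e$ nonoscillation argument for delay equations (Győri and Ladas, 1991), a Lyapunov–Krasovskii term, and Bernstein's device of adding a multiple of the squared function to its squared gradient.

Section 2 contains the preliminaries. Sections 3 and 4 treat single and double integrators, Section 5 gives examples, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm. For a continuous scalar function $w$ and a window length $H>0$, we write $\bar w(t)=\max\{0,\max_{t-H\le s\le t}w(s)\}$. Differential inequalities are understood almost everywhere.

## 2. Preliminaries

### 2.1 Graphs, Enclosing Balls and a Delay Inequality

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, neighbor sets $N_i$ and diameter $D\le n-1$. Both orientations of an edge belong to $\mathcal E$. The first lemma is classical.

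**Lemma 2.1.** *Let $c$ and $R$ be the center and radius of the smallest ball containing finitely many points $y_k\in\mathbb R^p$. There are weights $\omega_k\ge0$ with sum one such that $c=\sum_k\omega_ky_k$ and*
$$\sum_k\omega_k\|y+y_k\|^2=\|y+c\|^2+R^2\qquad\text{for all }y\in\mathbb R^p.\tag{2}$$

*Proof.* The center lies in the convex hull of the points at distance exactly $R$ from it. Otherwise a small move of $c$ in a separating direction would reduce the radius. Take weights supported on these points and expand $\|(y+c)+(y_k-c)\|^2$. ∎

**Lemma 2.2.** *Let $0\le AH\le1/(2e)$, and let $w$ be absolutely continuous on $[t_0-H,t_1]$. Suppose that $0\le w\le2w(t_0)$ on $[t_0-H,t_0]$ and $\dot w\ge-A\bar w$ on $[t_0,t_1]$. Then $e^{t/H}w(t)$ is nondecreasing on $[t_0,t_1]$.*

*Proof.* Let $U(t)=e^{t/H}w(t)$ and $U^*(t)=\max_{[t_0,t]}U\ge0$. For $s\in[t-H,t]$, the quantity $e^{t/H}w(s)$ is at most $eU^*(t)$ if $s\ge t_0$, and at most $2eU(t_0)$ if $s<t_0$. Hence
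$$\dot U\ge U/H-2eAU^*\ge(U-U^*)/H.$$
Suppose that $U(t')<U^*(t')$, and take $t''\in[t_0,t')$ with $U(t'')=U^*(t')$. On $[t'',t']$ the function $U^*$ is constant, so $f=U^*-U$ satisfies $\dot f\le f/H$ and $f(t'')=0$. This gives $f(t')\le0$, a contradiction. Therefore $U=U^*$. ∎

### 2.2 Formation Control Problem

Agent $i$ has position $x_i\in\mathbb R^p$, and $z_{ij}=x_i-x_j$. A formation is a family of desired displacements $d_{ij}$, $(i,j)\in\mathcal E$. The agents *converge to the formation with connectivity preservation* if, on every edge, $z_{ij}(t)\to d_{ij}$ and $\|z_{ij}(t)\|\le\Delta$ for all $t\ge0$.

**Assumption 2.3.** There are $\tau_1,\dots,\tau_n\in\mathbb R^p$ such that $d_{ij}=\tau_i-\tau_j$ and $\|d_{ij}\|\le\Delta$ on every edge.

The initial configuration is called *safe* if
$$\|z_{ij}(0)\|\le\Delta\qquad\text{for all }(i,j)\in\mathcal E.\tag{3}$$
Both conditions are necessary for any controller. For Assumption 2.3, take $\tau_i=\lim_{t\to\infty}(x_i-x_1)$. We normalize $\tau_1=0$ and define the *margin* of the formation by
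$$\sigma=1-\max_{(i,j)\in\mathcal E}\|d_{ij}\|/\Delta\in[0,1].$$

## 3. Formation Control with Connectivity Preservation: Single Integrators

Consider
$$\dot x_i(t)=u_i(t),\qquad i\in\mathcal V.\tag{4}$$
The agents share parameters $a>0$, $\alpha\ge0$, $\beta>0$ and $\gamma\in[0,\sigma/2]$. The choice $\alpha=\gamma=0$ is always allowed. Define
$$\rho(t)=\min\{1,\alpha e^{-\beta t}\},\qquad\theta(r)=\min\Big\{1,\frac{1-r}{1-\gamma}\Big\},\quad r\in[0,1].$$
Since $1-\sigma\le(1-\sigma/2)(1-\gamma)$, we have
$$|\theta(r)-\theta(r')|\,\|d_{ij}\|\le(1-\sigma/2)\Delta|r-r'|.\tag{5}$$
Hence the balls with center $\theta(r)d_{ij}$ and radius $r\Delta$ are nested. They grow from the point $d_{ij}$ at $r=0$ to the whole sensing ball at $r=1$. Each agent looks for a move that places all its edges in these balls, with $r\ge\rho(t)$ as small as possible.

To be precise, let $c_i(t,r)$ and $R_i(t,r)$ be the center and radius of the smallest ball containing the points $\theta(r)d_{ij}-z_{ij}(t)$, $j\in N_i$. Put
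$$r_i(t)=\min\{r\in[\rho(t),1]:R_i(t,r)\le r\Delta\},\qquad v_i(t)=c_i(t,r_i(t)).\tag{6}$$
The set in (6) is closed. We put $r_i(t)=1$ if it is empty, a case that will be shown not to occur. The controller is
$$u_i(t)=a\,v_i(t^i_k),\qquad t\in[t^i_k,t^i_{k+1}),\tag{7}$$
with $u_i=0$ before $t^i_1$. The triggering times need only satisfy
$$0\le t^i_1\le T,\qquad0<t^i_{k+1}-t^i_k\le T,\qquad\lim_{k\to\infty}t^i_k=\infty.\tag{8}$$
We measure the formation error and the commanded motion together by
$$E(t)=\max_{(i,j)\in\mathcal E}\max\{\|z_{ij}(t)-d_{ij}\|,\ \|v_i(t)\|\}.$$

**Theorem 3.1.** *Let $\mathcal G$ be connected and undirected, and let Assumption 2.3 hold. Given any $T>0$, take $0<a\le1/(16T)$, $\alpha\ge0$, $\beta>0$ and $0\le\gamma\le\sigma/2$, and put $\beta_0=a/(80D^2)$. For every initial configuration satisfying (3) and all triggering times satisfying (8), the system (4) with the controller (7) has the following properties for $t\ge0$.*

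*(i) $\|z_{ij}(t)\|\le\Delta$ on every edge, and $\|u_i(t)\|\le2a\Delta$ for every agent.*

*(ii) If $\alpha\ge2$ and $\beta\le\beta_0$, then $E(t)\le2\alpha\Delta e^{-\beta t}$.*

*(iii) If $\sigma>0$, then $E(t)\le C\Delta e^{-\lambda t}$, where $C,\lambda>0$ depend only on $D,\sigma,a,\alpha,\beta,\gamma$.*

*(iv) If $\gamma>0$, then (iii) holds with $\lambda=\beta_0$.*

*In particular, these conclusions hold when all inter-event times equal $T$, in which case there is no Zeno behavior.*

*Proof.* Rescale space so that $\Delta=1$. Put $H=1/(16a)\ge T$, and set $x_i(t)=x_i(0)$ for $t<0$. Besides (3), we use only the following property of the closed loop.

**(P)** The $x_i$ are locally Lipschitz. There is a set $S\subset[0,\infty)$, finite in every bounded interval, such that for every $i$ and almost every $t\ge0$, the vector $\dot x_i(t)/a$ is a convex combination of the vectors $v_i(s)$, $s\in S\cap[t-H,t]$, together with $0$ if $t<H$.

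For (7), $S$ is the set of all triggering times.

**(i)** Fix a level $\ell\in(0,1]$. The *slacks* at level $\ell$ are the functions
$$w(t)=\ell-\nu^\top\big(z_{ij}(t)-\theta(\ell)d_{ij}\big),\qquad(i,j)\in\mathcal E,\quad\|\nu\|=1.$$
They are all nonnegative exactly when $\|z_{ij}-\theta(\ell)d_{ij}\|\le\ell$ on all edges.

Suppose that this holds at a time $s$ with $\rho(s)\le\ell$. Then $R_i(s,\ell)\le\ell$, so $r_i(s)\le\ell$. By (5) and (6),
$$\|z_{ij}(s)+v_i(s)-\theta(\ell)d_{ij}\|\le\ell-\tfrac\sigma2(\ell-r_i(s)).\tag{9}$$
In particular $\|v_i(s)\|\le2\ell$. Using (5) with $r'=0$, we also obtain
$$E(s)\le2\ell.\tag{10}$$
Applying (9) to both orientations of the edge gives
$$-\nu^\top v_i(s)\ge-w(s)+\tfrac\sigma2(\ell-r_i(s)),\qquad\nu^\top v_j(s)\ge-w(s).\tag{11}$$

Say that $\ell$ is *certified at* $t_0\ge0$ if $\rho(t_0-H)\le\ell$ and every slack at level $\ell$ satisfies $0\le w\le2w(t_0)$ on $[t_0-H,t_0]$. We show that in this case, for every slack,
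$$e^{t/H}w(t)\ \text{ is nonnegative and nondecreasing on }[t_0,\infty).\tag{12}$$

Put $s_0=t_0$, and let $s_1<s_2<\cdots$ list $S\cap(t_0,\infty)$. Suppose that all slacks are nonnegative on $[t_0-H,s_k]$, as they are for $k=0$. Before $s_{k+1}$ the velocities involve only samples taken up to $s_k$. Thus (P) and (11) give $\dot w\ge-2a\bar w$ on $[t_0,s_{k+1}]$. Since $2aH=1/8<1/(2e)$, Lemma 2.2 applies on this interval. Induction proves (12).

For $t\ge t_0+H$, (12) gives $\bar w\le ew$, so $\dot w\ge-2eaw$. As $e^{e/8}<3/2$,
$$w(s)\le\tfrac32w(t)\qquad\text{whenever }t_0+H\le s\le t\le s+H.\tag{13}$$

By (3), level $1$ is certified at $0$. Now (12) and (10) prove (i), and give $E\le2$ and $\|\dot x_i\|\le2a$. By (13), level $1$ is also certified at every time $t\ge2H$.

**(ii)** We prove a more general claim, which is used again in (iv). Put $\vartheta(t)=\theta(\rho(t))$ and $G(t)=\max_{(i,j)\in\mathcal E}\|z_{ij}(t)-\vartheta(t)d_{ij}\|$.

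*Claim.* Let $t_0\ge0$ and $m(t)=m_0e^{-\beta'(t-t_0)}$, where $m_0\ge2$ and $0<\beta'\le\beta_0$. Suppose that

- (a) $G\le1$ on $[t_0,t_0+H]$;
- (b) $|\dot\vartheta|\,\|d_{ij}\|\le\beta'm$ on $[t_0,\infty)$ for every edge;
- (c) $\theta(r_i(t))=\vartheta(t)$ for all $i$ whenever $t\ge t_0$ and $G(t)\le m(t)$.

Then $G(t)\le m(t)$ and $\|v_i(t)\|\le m(t)$ for all $i$ and all $t\ge t_0$.

*Step 1: an edge function.* Put
$$\eta=\frac1{8D^2},\qquad b=a\eta=10\beta_0,\qquad M=m^2.$$
Define a slowly moving origin by $\dot o=b(x_1-o)$, $o(t_0)=x_1(t_0)$, and let $\xi_i=x_i-\vartheta\tau_i-o$. Then
$$\xi_i-\xi_j=z_{ij}-\vartheta d_{ij},\qquad\dot\xi_i=\dot x_i-\dot\vartheta\tau_i-b\xi_1.\tag{14}$$
On pairs of vectors we use the inner-product norm
$$|(y,y')|^2=\|y-y'\|^2+\eta\|y\|^2+\eta\|y'\|^2.$$
For each edge define
$$P_{ij}=|(\xi_i,\xi_j)|^2,\qquad Q_{ij}(t)=\frac1a\int_{t_0}^te^{-(t-s)/H}\big(\|\dot x_i(s)\|^2+\|\dot x_j(s)\|^2\big)ds,$$
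and $W_{ij}=M-P_{ij}-Q_{ij}$. We show that all $W_{ij}$ stay positive.

On $[t_0,t_0+H]$, (14) gives $\|\xi_1\|\le2aH=1/8$, and then (a) gives $\|\xi_i\|\le9D/8$. Hence $P_{ij}\le1+81/256$, while $Q_{ij}\le8aH=1/2$. Moreover $M\ge0.99m_0^2$ on this interval, because $\beta'H\le1/1280$. Since $m_0\ge2$,
$$m_0^2/2\le W_{ij}\le m_0^2\qquad\text{on }[t_0,t_0+H].\tag{15}$$

Suppose that some $W_{ij}$ vanishes, and let $t_1>t_0+H$ be the first time at which this happens. On $[t_0,t_1]$ we have $P_{kl}\le M$ on all edges, so $G\le m$. By (c), $v_i$ is then the center of the smallest ball containing the points $\xi_k-\xi_i$, $k\in N_i$. Fix an edge $(i,j)$, drop its indices from $P,Q,W$, and put $X=(\xi_i,\xi_j)$.

*Step 2: one sample.* In this step everything is evaluated at one time $s\in[t_0,t_1]$. Let $v=v_i(s)$, and let $R$ and $\omega_k$ be the corresponding radius and weights from Lemma 2.1. Put $g(X)=2(\xi_i-\xi_j)+2\eta\xi_i$, the gradient of $P$ in $\xi_i$. Then
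$$P+g(X)^\top v+(1+\eta)\|v\|^2=|(\xi_i+v,\xi_j)|^2\le R^2+\eta\|\xi_i+v\|^2+\eta\|\xi_j\|^2.$$
Using (2) with $y=0$ and with $y=\xi_i$, we get
$$M\ge\sum_k\omega_kP_{ik}=\|v\|^2+R^2+\eta\|\xi_i\|^2+\eta\|\xi_i+v\|^2+\eta R^2.$$
Combining these inequalities with $\|\xi_i-\xi_j\|^2\le2(R^2+\|v\|^2)$ yields
$$g(X)^\top v\le M-P-2\|v\|^2+h(X),\tag{16}$$
where
$$h(X)=\eta\big(\|\xi_j\|^2-\|\xi_i\|^2\big)-\tfrac\eta2\|\xi_i-\xi_j\|^2=\tfrac\eta2(\xi_j-\xi_i)^\top(\xi_j+3\xi_i).$$
By the Cauchy–Schwarz inequality, every pair $Y$ satisfies
$$\|g(Y)\|^2\le4(1+\eta)|Y|^2,\qquad|h(Y)|\le\sqrt\eta\,|Y|^2.\tag{17}$$
So the symmetric bilinear form associated with $h$ has norm at most $\sqrt\eta$.

*Step 3: the age of the sample.* Let $t\in[t_0+H,t_1]$, $s\in[t-H,t]$ and $\chi=|X(t)-X(s)|$. Quantities without an argument are now evaluated at $t$. By the Cauchy–Schwarz inequality,
$$\Big(\int_{t-H}^t|(\dot x_i,\dot x_j)|\Big)^2\le(2+\eta)(e-1)aHQ\le Q/4.$$
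Next use (b), $\|\tau_k\|\le D\max_{\mathcal E}\|d_{ij}\|$ and $\eta\|\xi_1\|^2\le M$. Throughout $[t_0,t_1]$ they give
$$|\dot\vartheta(\tau_i,\tau_j)|\le\tfrac98\beta'm,\qquad|b(\xi_1,\xi_1)|\le\sqrt2\,bm.\tag{18}$$
The integral of the sum of these two bounds over $[t-H,t]$ is at most $1.6\,bHm(t)=\eta m(t)/10$. From (14) and $\eta\le1/8$ we conclude that
$$\chi^2\le Q/2+\eta M/400.\tag{19}$$

By (17) and Young's inequality,
$$\big(g(X(t))-g(X(s))\big)^\top v_i(s)\le\|v_i(s)\|^2+(1+\eta)\chi^2,$$
$$h(X(s))-h(X(t))\le\sqrt\eta\,(2m\chi+\chi^2)\le\eta M/8+(8+\sqrt\eta)\chi^2.$$
The two coefficients of $\chi^2$ add up to less than $10$. Also $M(s)-P(s)=W(s)+Q(s)\le\bar W+eQ$. Therefore (16) and (19) give
$$g(X)^\top v_i(s)+\|v_i(s)\|^2\le\bar W+(e+5)Q+0.15\,\eta M+h(X).$$
The right side does not depend on $s$, and the left side is convex in $v_i(s)$. By (P),
$$g(X)^\top\dot x_i+\tfrac1a\|\dot x_i\|^2\le a\bar W+(e+5)aQ+0.15\,bM+a\,h(X).\tag{20}$$

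*Step 4: both ends of the edge.* Add (20) to the same inequality with $i$ and $j$ exchanged. The two terms containing $h$ sum to $-b\|\xi_i-\xi_j\|^2$.

It remains to account for the last two terms of $\dot\xi_i$ in (14). By (18), the term with $\dot\vartheta$ contributes at most $\frac94\beta'M$ to $\dot P$. Since $-2\xi_k^\top\xi_1\le\|\xi_k-\xi_1\|^2-\|\xi_k\|^2\le D^2M-\|\xi_k\|^2$, the moving origin contributes
$$-2b\eta(\xi_i+\xi_j)^\top\xi_1\le bM/4-b\eta\big(\|\xi_i\|^2+\|\xi_j\|^2\big).$$
Finally, $\dot Q=-16aQ+(\|\dot x_i\|^2+\|\dot x_j\|^2)/a$. Altogether,
$$\dot P+\dot Q\le2a\bar W-bP-(6-2e)aQ+(0.55\,b+2.25\,\beta')M.$$
Here $(6-2e)a\ge b$, $P+Q=M-W$ and $\dot M=-2\beta'M$. Hence, on $[t_0+H,t_1]$,
$$\dot W\ge-(2a+b)\bar W+(0.45\,b-4.25\,\beta')M\ge-(2a+b)\bar W.$$
We have $(2a+b)H\le17/128<1/(2e)$. By (15), Lemma 2.2 applies with initial time $t_0+H$ and gives $W(t_1)>0$. The edge was arbitrary, so this contradicts the choice of $t_1$.

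Thus $G\le m$ on $[t_0,\infty)$. By (c) and Lemma 2.1, $v_i$ is a convex combination of the $\xi_k-\xi_i$, so $\|v_i\|\le m$. The claim is proved.

To obtain (ii), take $t_0=0$ and $m(t)=\alpha e^{-\beta t}$. On $[0,H]$ we have $\rho=1$ and $\vartheta=0$, so (a) follows from (i). Condition (b) follows from (5) and $|\dot\rho|\le\beta m$. For (c), if $m(t)\ge1$ then $r_i(t)=\rho(t)=1$. If $G(t)\le m(t)<1$, then $R_i(t,\rho(t))\le G(t)\le\rho(t)$, and again $r_i(t)=\rho(t)$. The claim and (5) now give $E\le m+\rho\le2m$.

**(iii)** Let $\sigma>0$, and put
$$J=2D^2+1,\quad t_D=(2J+1)H,\quad\Lambda=e^{2J+1},\quad K=\frac{3072D}\sigma,\quad\varepsilon=\frac{K^{-J}}{\Lambda(32D)^2}.$$
Suppose that $\ell$ is certified at $t_0$ and that $\rho(t_0)\le\ell/2$. We show that
$$\text{every }\ell'\in[(1-\varepsilon/4)\ell,\ \ell]\text{ is certified at }t_1=t_0+t_D.\tag{21}$$

Let $\zeta_i=(x_i-\theta(\ell)\tau_i)/\ell$. By (12), $\|\zeta_i-\zeta_j\|\le1$ on all edges from $t_0$ on. Thus the numbers $\psi_i=\|\zeta_i(t_0)-\zeta_1(t_0)\|^2$ lie in $[0,D^2]$. Call agent $i$ *$\delta$-tight* at time $t$ if $\|\zeta_i(t)-\zeta_j(t)\|\ge1-\delta$ for some $j\in N_i$.

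Suppose that $i$ is $\delta$-tight at some $t\in[t_0+2H,t_1]$, with $\delta\le K^{J-1}\varepsilon$. Steps 1 and 2 produce a neighbor $k$ that is $K\delta$-tight at some $s\in[t-2H,t]$ and has $\psi_k\ge\psi_i+1/2$.

*Step 1: a sample with a large enclosing ball.* Some slack of an edge $(i,j)$ has $w(t)\le\delta\ell$. By (12), $0\le w\le e^2\delta\ell$ on $[t-2H,t]$. Choose $s\in S\cap[t-2H,t]$ maximizing $r_i(s)$. By (P) and (11),
$$\dot w\ge a\tfrac\sigma2(\ell-r_i(s))-2ae^2\delta\ell\qquad\text{on }[t-H,t].$$
Integrating and using $16+2e^2<32$, we get $\ell-r_i(s)\le64\delta\ell/\sigma$.

Let $c$, $R\le1$ and $\omega_k$ be given by Lemma 2.1 for the points $y_k=\zeta_k(s)-\zeta_i(s)$, $k\in N_i$. The number $r=\ell(1+R)/2$ lies in $[\rho(s),\ell]$, and (5) gives $R_i(s,r)\le R\ell+(\ell-r)=r$. Hence $r_i(s)\le r$, and
$$\mu:=1-R^2\le2(1-R)\le256\,\delta/\sigma.$$
In particular $12D\mu\le K\delta$ and $\Lambda\mu\le(32D)^{-2}$.

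*Step 2: a tight neighbor farther out.* Write $y_k=(1-\delta_k)\nu_k$ with $\|\nu_k\|=1$ and $\delta_k\in[0,1]$. Equation (2) with $y=0$ reads $\|c\|^2+\sum_k\omega_k(1-\|y_k\|^2)=\mu$. So $\|c\|^2\le\mu$ and $\sum_k\omega_k\delta_k\le\mu$.

Put $y_k^0=\zeta_k(t_0)-\zeta_i(t_0)$. Applying (12) to the slack of $(k,i)$ in direction $\nu_k$ gives $1-\nu_k^\top y_k^0\le\Lambda\delta_k$. Since $\|y_k^0\|\le1$, it follows that
$$\|y_k^0\|^2\ge1-2\Lambda\delta_k,\qquad\|y_k^0-y_k\|\le\sqrt{2\Lambda\delta_k}+\delta_k\le2\sqrt{\Lambda\delta_k}.$$
By concavity of the square root, $\|\sum_k\omega_ky_k^0\|\le\|c\|+2\sqrt{\Lambda\mu}\le3\sqrt{\Lambda\mu}$. Now
$$\psi_k-\psi_i=2\big(\zeta_i(t_0)-\zeta_1(t_0)\big)^\top y_k^0+\|y_k^0\|^2\le3D,$$
while
$$\sum_k\omega_k(\psi_k-\psi_i)\ge1-2\Lambda\mu-6D\sqrt{\Lambda\mu}\ge\tfrac34.$$
The neighbors with $\psi_k-\psi_i\ge1/2$ therefore have total weight at least $1/(12D)$. One of them has $\delta_k\le12D\mu\le K\delta$, and it is the required neighbor.

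*Step 3: lowering the level.* If some agent were $\varepsilon$-tight at a time in $[t_1-H,t_1]$, we could apply Steps 1 and 2 successively $J$ times. This would give an agent with $\psi\ge J/2>D^2$, which is impossible. Hence every slack at level $\ell$ satisfies $w\ge\varepsilon\ell$ on $[t_1-H,t_1]$.

By (5), the corresponding slack at level $\ell'$ is $w-\kappa$, with a constant $0\le\kappa\le2(\ell-\ell')\le\varepsilon\ell/2$. For $s\in[t_1-H,t_1]$, (13) gives
$$0\le w(s)-\kappa\le\tfrac32w(t_1)-\kappa\le2\big(w(t_1)-\kappa\big).$$
Also $\rho(t_1-H)\le\ell/2\le\ell'$. This proves (21).

Let $t_*$ be the smallest time $t\ge2H$ with $\alpha e^{-\beta t}\le1/2$. Put $\lambda=\min\{\beta,\varepsilon/(4t_D)\}$ and $\ell_k=e^{-\lambda kt_D}$. Then $\rho(t_*+kt_D)\le\ell_k/2$ and $\ell_{k+1}\ge(1-\varepsilon/4)\ell_k$. Level $\ell_0=1$ is certified at $t_*$, so by (21) each $\ell_k$ is certified at $t_*+kt_D$. Now (10) and (12) give (iii), with $C=2e^{\lambda(t_*+t_D)}$.

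**(iv)** If $\gamma>0$, then $\sigma>0$. In the construction above, take the first $k$ with $\ell_k\le\gamma$, and put $t_0=t_*+kt_D$. For $t\ge t_0$ we have $\rho(t)\le r_i(t)\le\ell_k\le\gamma$. Hence $\vartheta(t)=\theta(r_i(t))=1$ and $G(t)\le\ell_k\le1$.

The claim in (ii) therefore applies with $m(t)=2e^{-\beta_0(t-t_0)}$, and gives $E\le m$ for $t\ge t_0$. For $t\le t_0$ we have $E\le2\le m$. This proves (iv) with $C=2e^{\beta_0t_0}$. ∎

**Remark 3.2.** Part (ii) needs a common clock and an upper bound on $D$. The number $n$, from which Yi et al. (2016) bound $\lambda_2$, is enough for this. With $a=1/(16T)$, $\alpha=2$ and $\beta=\beta_0$, the estimate becomes
$$E(t)\le4\Delta\exp\Big(-\frac t{1280\,TD^2}\Big).\tag{22}$$
Parts (iii) and (iv) allow $\alpha=0$. Then $v_i$ is a fixed function of the current relative positions, and no clock or global graph quantity is needed. Part (iv) requires a positive lower bound on the margin in order to choose $\gamma$.

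The constants in (iii) and the prefactor in (iv) are very conservative, since $\varepsilon$ is exponentially small in $D^2$. We have not proved that the transient is polynomial in $D$ when $\alpha=0$.

**Remark 3.3.** Delayed measurements are covered too. Suppose that at $t^i_k$ the agent applies $av_i(s^i_k)$, where $0\le s^i_k\le t^i_k$ and $t^i_{k+1}-s^i_k\le T$. Then (P) holds, and so do all the conclusions.

By (5), $R_i(t,r)-r\Delta$ is continuous and nonincreasing in $r$, so (6) is a monotone scalar search. Agent $i$ proceeds as follows.

*Algorithm 1.*

1. Fix the shared parameters as in Theorem 3.1. Choose $t^i_1\in[0,T]$ and a minimum inter-event time $T_i\in(0,T]$.
2. At $t^i_k$, measure $z_{ij}$ for $j\in N_i$, compute (6) and apply (7).
3. Choose $t^i_{k+1}\in[t^i_k+T_i,\ t^i_k+T]$ by any rule, and return to Step 2.

## 4. Formation Control with Connectivity Preservation: Double Integrators

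Now consider
$$\dot x_i(t)=q_i(t),\qquad\dot q_i(t)=u_i(t),\qquad i\in\mathcal V.\tag{23}$$
Each agent first brakes within the room available to it. It then interpolates linearly between the velocities commanded by the controller of Section 3.

Let $\epsilon_i=\min_{j\in N_i}(\Delta-\|z_{ij}(0)\|)$, and put
$$t^i_1=0,\qquad t^i_2=\min\{T,\ \epsilon_i/\|q_i(0)\|\},\qquad t^i_3=t^i_2+T,$$
with $t^i_2=T$ if $q_i(0)=0$. For $k\ge3$, the agent chooses at $t^i_k$ any $t^i_{k+1}\in(t^i_k,t^i_k+T]$, subject to $t^i_k\to\infty$. On $[t^i_k,t^i_{k+1})$ it applies the constant input
$$u_i=\begin{cases}-q_i(0)/t^i_2,&k=1,\\[2pt]0,&k=2,\\[2pt]\dfrac{a\,v_i(t^i_k)-q_i(t^i_k)}{t^i_{k+1}-t^i_k},&k\ge3.\end{cases}\tag{24}$$
In this section $v_i$ and $E$ are defined with $\rho(t-T)$ in place of $\rho(t)$.

**Theorem 4.1.** *Let the graph, the formation and $\alpha,\beta,\gamma$ be as in Theorem 3.1. Given any $T>0$, take $0<a\le1/(32T)$. Assume (3), and let the initial velocities be arbitrary, except that $q_i(0)=0$ whenever $\epsilon_i=0$. Then the system (23) with the controller (24) has the following properties.*

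*(i) $\|z_{ij}(t)\|\le\Delta$ on every edge for all $t\ge0$.*

*(ii) Parts (ii)–(iv) of Theorem 3.1 hold, under their respective hypotheses, with $E(t+T)$ in place of $E(t)$. In each case $q_i(t)\to0$ at the same exponential rate.*

*In particular, every inter-event time after the first can be taken equal to $T$.*

*Proof.* **(i)** Agent $i$ comes to rest at $t^i_2\le T$, after covering the distance $t^i_2\|q_i(0)\|/2\le\epsilon_i/2$. It stays at rest until $t^i_3\in(T,2T]$. Hence, on $[0,T]$,
$$\|z_{ij}(t)\|\le\|z_{ij}(0)\|+(\epsilon_i+\epsilon_j)/2\le\Delta.$$

For $k\ge3$, (24) gives $q_i(t^i_{k+1})=av_i(t^i_k)$. On $[t^i_3,t^i_4)$, the vector $q_i/a$ is thus a convex combination of $0$ and $v_i(t^i_3)$, and $t^i_4-T\le2T$. On $[t^i_k,t^i_{k+1})$ with $k\ge4$, it is a convex combination of $v_i(t^i_{k-1})$ and $v_i(t^i_k)$. These samples are at most $2T$ old.

Since $2T\le H=1/(16a)$, the shifted motion $t\mapsto x(t+T)$, $t\ge0$, satisfies (3) and (P). Part (i) of the proof of Theorem 3.1 shows that the links are preserved after time $T$.

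**(ii)** The other parts of that proof also apply to the shifted motion, and give the bounds on $E$. For $t\ge3T$ we have $\|q_i(t)\|\le a\sup_{t-2T\le s\le t}E(s)$, which gives the decay of the velocities. ∎

**Remark 4.2.** No controller with piecewise constant inputs can prescribe the first inter-event time for all initial velocities. If $u_i$ and $u_j$ are constant on $[0,t')$, then $z_{ij}$ is a quadratic polynomial there, so
$$t'\dot z_{ij}(0)=-3z_{ij}(0)+4z_{ij}(t'/2)-z_{ij}(t').$$
Keeping the link forces $t'\|q_i(0)-q_j(0)\|\le8\Delta$.

*Algorithm 2.*

1. Fix the shared parameters as in Theorem 4.1, and choose $T_i\in(0,T]$.
2. At time $0$, measure $q_i$ and $z_{ij}$ for $j\in N_i$. Brake until $t^i_2$ and rest until $t^i_3$.
3. At each $t^i_k$ with $k\ge3$, measure $z_{ij}$ for $j\in N_i$, choose $t^i_{k+1}\in[t^i_k+T_i,\ t^i_k+T]$, and apply (24).

## 5. Examples

The following examples are analytical; no numerical simulations are reported.

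**A triangle.** Take the formation used by Yi et al. (2016), with $\Delta=4$, $d_{12}=(0,-2)^\top$, $d_{13}=(-2,0)^\top$ and $d_{23}=(-2,2)^\top$. Start from $x_1=(0,0)^\top$, $x_2=(2,0)^\top$ and $x_3=(-2,0)^\top$. Condition (1) fails on all three edges, and the edge $(2,3)$ has length exactly $\Delta$. Condition (3) holds, so Theorem 3.1 applies with $D=1$ and $\sigma=1-1/\sqrt2$.

**Two groups.** Join two complete graphs on $n/2\ge2$ vertices by one edge. The vector equal to $1$ on one group and $-1$ on the other shows that $\lambda_2\le4/n$. The rate in Yi et al. (2016) must then be below $4/(n\Delta_0)$, where $\Delta_0=\max_{\mathcal E}(\Delta-\|d_{ij}\|)$. Since $D=3$, (22) gives the rate $1/(11520\,T)$ for every $n$, with speeds at most $\Delta/(8T)$.

**A cycle.** The factor $D^{-2}$ in $\beta_0$ cannot be improved for (7), or for other symmetric Lipschitz controllers of comparable gain. Take the cycle with $2D\ge4$ vertices, $p=2$ and $d_{ij}=0$. Let all agents trigger at the times $kT$ and apply
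$$u_i=F_k(x_{i-1}-x_i,\ x_{i+1}-x_i).$$
Suppose that each $F_k$ is symmetric in its arguments, commutes with rotations, and is $L$-Lipschitz for the maximum of the two norms. Suppose also that $\pi^2LT\le D^2$. The controller (7) is of this kind, with $F_k(y,y')=a(y+y')/2$ and $L=a$.

Symmetry and rotation by $\pi$ give $F_k(y,-y)=0$. A regular polygon centered at the origin remains one, by rotation invariance. On it the two arguments of $F_k$ have the form $\pm y-(1-\cos(\pi/D))x_i$. Hence
$$\|u_i(kT)\|\le\frac{\pi^2L}{2D^2}\|x_i(kT)\|.$$
At $t=kT$, the formation error is therefore at least its initial value times
$$\Big(1-\frac{\pi^2LT}{2D^2}\Big)^k\ge e^{-\pi^2Lt/D^2}.$$
No such bound is claimed for controllers with memory or communication.

## 6. Conclusions

On a connected undirected graph, single integrators can reach a feasible formation with connectivity preservation exactly when the initial and the desired edges are within range. With a clock and a diameter bound, this can be done exponentially fast, without messages and with prescribed inter-event times. A formation with a positive margin needs neither the clock nor the bound. Double integrators that start strictly within range have the same guarantees after one braking interval.

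The analysis assumes exact measurements, a common gain and an upper bound on the inter-event times, and it does not address collisions. It remains to determine whether a time-invariant controller that uses no global graph information can have a transient polynomial in $D$.

## References

Amir, G., Nazarov, F., and Peres, Y. (2025). Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411.

Ando, H., Oasa, Y., Suzuki, I., and Yamashita, M. (1999). Distributed memoryless point convergence algorithm for mobile robots with limited visibility. *IEEE Transactions on Robotics and Automation*, 15.

Berneburg, J. and Nowzari, C. (2021). Robust dynamic event-triggered coordination with a designable minimum interevent time. *IEEE Transactions on Automatic Control*, 66.

Fan, Y. and Hu, G. (2015). Connectivity-preserving rendezvous of multi-agent systems with event-triggered controllers. *IEEE Conference on Decision and Control*.

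Győri, I. and Ladas, G. (1991). *Oscillation Theory of Delay Differential Equations*. Oxford University Press.

Huang, Y., Meng, Z., and Dimarogonas, D.V. (2024). Prescribed performance formation control for second-order multi-agent systems with connectivity and collision constraints. *Automatica*.

Ji, M. and Egerstedt, M. (2007). Distributed coordination control of multiagent systems while preserving connectedness. *IEEE Transactions on Robotics*, 23.

Kirkpatrick, D., Kostitsyna, I., Navarra, A., Prencipe, G., and Santoro, N. (2021). Separating bounded and unbounded asynchrony for autonomous robots: point convergence with limited visibility. arXiv:2105.13042.

Lin, J., Morse, A.S., and Anderson, B.D.O. (2007). The multi-agent rendezvous problem. Part 2: The asynchronous case. *SIAM Journal on Control and Optimization*, 46.

Martínez, S., Bullo, F., Cortés, J., and Frazzoli, E. (2007). On synchronous robotic networks, Part II: Time complexity of rendezvous and deployment algorithms. *IEEE Transactions on Automatic Control*, 52.

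Nowzari, C., Garcia, E., and Cortés, J. (2019). Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica*, 105.

Şekercioğlu, P., De Carli, N., and Dimarogonas, D.V. (2026). Safe formation control of open multi-robot systems with connectivity-preserving reconfiguration. arXiv:2609.29939.

Sheffield, S. and Smart, C.K. (2012). Vector-valued optimal Lipschitz extensions. *Communications on Pure and Applied Mathematics*, 65.

Yi, X. (2017). *Resource-Constrained Multi-Agent Control Systems: Dynamic Event-triggering, Input Saturation, and Connectivity Preservation*. Licentiate thesis, KTH Royal Institute of Technology.

Yi, X., Wei, J., Dimarogonas, D.V., and Johansson, K.H. (2016). Formation control for multi-agent systems with connectivity preservation and event-triggered controllers. arXiv:1611.03105.

Yu, H. and Antsaklis, P.J. (2012). Formation control of multi-agent systems with connectivity preservation by using both event-driven and time-driven communication. *IEEE Conference on Decision and Control*.
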